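# A Short Proof of the Speedup of Parallel Pareto Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parallel Pareto Optimization for Subset Selection (PPOSS) chooses at most $k$ of $n$ variables using $N$ processors. For monotone objectives with $f(\emptyset)=0$, Qian et al. bounded the expected number of iterations needed to reach the approximation ratio $1-e^{-\gamma_{\min}}$ in three regimes of $N$. We give a shorter proof based on one non-asymptotic inequality. The three regimes follow by substitution, apart from a one-line argument for the unconstrained case $k=n$. The inequality also shows that $\Omega(kn^k)$ processors suffice for a constant expected number of iterations, where $\Omega(n^{\min\{3k-1,n\}})$ were required before. For $N=o(n)$ we obtain $(1+o(1))\,2ek^2n/N$, which is what the original argument yields. An example with $k=1$ shows that the printed bound, which omits the $o(1)$, is false.

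## 1 Introduction

Subset selection asks for at most $k$ out of $n$ variables that maximize an objective $f$. The greedy algorithm attains the ratio $1-1/e$ when $f$ is monotone and submodular [Nemhauser *et al.*, 1978]. For a monotone $f$ with submodularity ratio $\gamma$, it attains $1-e^{-\gamma}$ [Das and Kempe, 2011].

Pareto optimization reaches such guarantees by randomly mutating an archive of solutions of different sizes. Friedrich and Neumann [2015] proved this for submodular objectives, and Qian *et al.* [2015] for sparse regression. Both proofs wait for the algorithm to imitate successive greedy steps, as does the recent analysis of Wigney and Neumann [2026]. Crawford [2021] obtained a smaller running time for a slightly weaker ratio that holds in expectation. These results concern one offspring per iteration.

Qian *et al.* [2016] introduced the parallel method PPOSS. Their main theorem (Theorem 1 there) bounds the expected number of iterations for monotone objectives in three regimes of the number $N$ of processors. Its proof has two independent parts. A progress measure on the archive handles the first two regimes, and a Hamming-distance argument about all archived solutions handles the third. We know of no simpler published proof.

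In this paper, we show that one argument is enough. The observation is that *the first iteration does not have to wait for the right parent*, because the archive then holds only the empty set. Accounting for this turns the third regime into a special case of the calculation for the other two. For monotone $f$ with $f(\emptyset)=0$, we obtain

(1) one explicit bound, valid for every $N$, which gives all three regimes (the case $k=n$ of the third takes one more line);

(2) a constant expected number of iterations already for $N=\Omega(kn^k)$.

One correction to the original statement is needed. For $N=o(n)$ it prints the bound $2ek^2n/N$, but its proof uses a first-order approximation and gives this only up to a factor $1+o(1)$. We prove the claim in that form, with an explicit error term, and show that the factor cannot be removed in general.

Section 2 fixes the problem and the algorithm. Section 3 contains the proof, a comparison with the original, and the counterexample. Section 4 concludes.

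## 2 Subset Selection

Throughout, $V=\{X_1,\dots,X_n\}$ with $n\ge2$, and $1\le k\le n$. The objective $f:2^V\to\mathbb R$ satisfies $f(\emptyset)=0$ and is monotone, i.e., $f(S)\le f(S')$ whenever $S\subseteq S'$.

**Definition 1 (Subset Selection).** *The task is to maximize $f(S)$ subject to $|S|\le k$. We write $OPT$ for the maximum and $S^*$ for a set attaining it.*

**Definition 2 (Submodularity Ratio [Das and Kempe, 2011]).** *For $U\subseteq V$, and reading $0/0$ as $1$, let*
$$\gamma_{U,k}=\min_{S\subseteq U,\ |A|\le k,\ A\cap S=\emptyset}\ \frac{\sum_{Y\in A}\big(f(S\cup\{Y\})-f(S)\big)}{f(S\cup A)-f(S)}.$$

Put $\gamma=\gamma_{\min}=\min_{|U|=k-1}\gamma_{U,k}\ge0$. Every set with fewer than $k$ elements lies in one with exactly $k-1$ elements. Taking $A=S^*\setminus S$ and using monotonicity therefore gives
$$\sum_{Y\in S^*\setminus S}\big(f(S\cup\{Y\})-f(S)\big)\ \ge\ \gamma\,\big(OPT-f(S)\big)\qquad\text{whenever } |S|<k. \tag{1}$$

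### 2.1 The PPOSS Method

Let $f_1(S)=+\infty$ if $S=\emptyset$ or $|S|\ge2k$, and $f_1(S)=-f(S)$ otherwise. A set $S'$ *weakly dominates* $S$ if $f_1(S')\le f_1(S)$ and $|S'|\le|S|$. It *dominates* $S$ if, in addition, one of these inequalities is strict.

**Algorithm 1 (PPOSS [Qian *et al.*, 2016]).** Start with the archive $P=\{\emptyset\}$ and repeat the following iteration.

1. Draw one parent from $P$ uniformly at random.
2. Each of the $N$ processors independently creates an offspring, by flipping the membership of each variable in the parent independently with probability $1/n$.
3. Consider the offspring one by one. Reject an offspring if a member of $P$ dominates it. Otherwise, remove the members that it weakly dominates and insert it.

Let $T$ be the number of iterations until $P$ contains a set $S$ with $|S|\le k$ and $f(S)\ge(1-e^{-\gamma})\,OPT$.

## 3 Analysis of Parallel Pareto Optimization

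### 3.1 One Bound for the Three Regimes

For $0\le j\le k$, define the *level*
$$L_j=\big\{S\subseteq V:\ |S|\le j,\ \ OPT-f(S)\le e^{-\gamma j/k}\,OPT\big\}.$$
Then $\emptyset\in L_0$, and $T$ is the first time at which $P$ meets $L_k$.

Lemma 1 is the classical greedy step [Nemhauser *et al.*, 1978; Das and Kempe, 2011]. Lemma 2 records two standard facts about the archive. Waiting for one level after another is the fitness-level method [Wegener, 2002], which Qian *et al.* [2015; 2016] also follow. We prove everything that we use.

**Lemma 1.** *If $j<k$ and $S\in L_j$, then $S\cup\{X\}\in L_{j+1}$ for some $X\in V$.*

*Proof.* Let $X$ maximize $f(S\cup\{X\})$. The sum in Eq. (1) has at most $k$ terms, so adding $X$ gains at least $\frac\gamma k(OPT-f(S))$. The nonnegative gap $OPT-f(S)$ is thus multiplied by at most $1-\gamma/k\le e^{-\gamma/k}$. □

**Lemma 2.** *We always have $|P|\le2k$. Once a set in $L_j$ has been archived or generated, $P$ meets $L_j$ at the end of that and every later iteration.*

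*Proof.* The empty set is weakly dominated only by itself, so it is always in $P$, and it dominates all sets of size at least $2k$. Sets of equal size are comparable, so an inserted set displaces any member of its own size. Hence $P$ has at most one member of each size $0,\dots,2k-1$.

A set is rejected or removed only in favor of one that weakly dominates it. If $S'$ weakly dominates $S\in L_j$, then either $S'=S=\emptyset$, or $f_1(S)$ is finite and so $f(S')\ge f(S)$ and $|S'|\le|S|$. In both cases $S'\in L_j$. □

**Theorem 1.** *Let $f$ be monotone with $f(\emptyset)=0$. For every $N\ge1$ and every integer $1\le l\le k$,*
$$\mathbb E[T]\ \le\ 1+2k\left(\Big\lceil\frac kl\Big\rceil\Big(1+\frac{en^l}{N}\Big)-1\right). \tag{2}$$
*Moreover,*

(1) *$\mathbb E[T]\le 2ek^2n/N+2k^2$, which is $(1+o(1))\,2ek^2n/N$ if $N=o(n)$;*

(2) *if $N=\Omega(n^i)$ with $1\le i\le k$, then $\mathbb E[T]=O(k^2/i)$;*

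(3) *if $N=\Omega(kn^k)$ or $N=\Omega(n^{\min\{3k-1,n\}})$, then $\mathbb E[T]=O(1)$.*

*Proof.* Let $m=\lceil k/l\rceil$, $p=1/(en^l)$ and $q=1-(1-p)^N$. Split the run into $m$ consecutive, possibly empty, phases, where phase $r$ lasts until $P$ meets $L_{\min\{rl,k\}}$.

During phase $r$, the archive contains some $S\in L_{(r-1)l}$ by Lemma 2. By Lemma 1, applied at most $l$ times, adding some $d\le l$ variables to $S$ gives a set in $L_{\min\{rl,k\}}$. Here $d\ge1$, since the phase has not ended. If $S$ is the parent, each processor generates this set with probability $n^{-d}(1-1/n)^{n-d}\ge p$. So, whatever the past, an iteration ends the phase with probability at least $q/|P|$.

Since $|P|\le2k$, each phase has expected length at most $2k/q$. The first iteration has $|P|=1$, so the first phase has expected length at most $1+(1-q)\,2k/q$. Summing over the phases,
$$\mathbb E[T]\le1+2k\,(m/q-1). \tag{3}$$
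Finally, $(1-p)^{-N}\ge(1+p)^N\ge1+Np$, which rearranges to $1/q\le1+1/(Np)$. This proves Eq. (2).

Claim (1) is Eq. (2) with $l=1$. Claim (2) is Eq. (2) with $l=\lfloor i\rfloor$, because $\lceil k/l\rceil\le4k/i$. For claim (3), take $l=k$ to get
$$\mathbb E[T]\le1+2ekn^k/N .$$
This covers $N=\Omega(kn^k)$. It also covers the other hypothesis when $k<n$, since then $kn^k\le n^{k+1}\le n^{\min\{3k-1,n\}}$. When $k=n$, every parent yields the optimal set $V$ with probability at least $n^{-n}\ge p$ on each processor, so $\mathbb E[T]\le1/q\le1+en^n/N$. □

The estimate $1/q\le1+1/(Np)$ is due to Rowe [Rowe and Sudholt, 2014]. Lässig and Sudholt [2014] combined it with fitness levels to analyze parallel evolutionary algorithms.

### 3.2 Comparison with the Original Proof

We keep the idea of Qian *et al.* [2016] of performing $l$ greedy steps in one mutation. Three parts of their proof are no longer needed.

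- **The separate argument for the third regime.** Their bound is $2km/(1-e^{-Np})$, which never falls below $2k$, however large $N$ is. They therefore start afresh and bound the Hamming distance from every archived set to an optimum, which is the source of the exponent $3k-1$. Eq. (3) with $m=1$ tends to $1$ as $N$ grows. Of their second argument, only the trivial case $k=n$ remains.
- **The progress measure.** They define a maximal index $J_{\max}$, prove that it cannot decrease, and show by contradiction that an improving offspring is accepted. Here both points follow from the closure of each level under weak domination. It does not matter whether a particular offspring is accepted.
- **The asymptotic estimates of the success probability.** They estimate it separately in each regime, once by a series expansion. Bernoulli's inequality serves for all $N$.

Nothing is lost quantitatively: as $q\ge1-e^{-Np}$, Eq. (3) implies their bound $2km/(1-e^{-Np})$. The third regime is strengthened. For $k=8$ and large $n$, for instance, order $n^8$ processors suffice in place of order $n^{23}$.

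### 3.3 A Lower-Order Term is Necessary

This subsection plays no part in the proof of Theorem 1. It explains why claim (1) differs from its printed form, $\mathbb E[T]\le2ek^2n/N$ for $N=o(n)$. The original proof replaces $1-e^{-N/(en)}$ by the slightly larger quantity $N/(en)$ in a denominator. The following example shows that no other argument can justify the resulting inequality in general.

**Proposition 1.** *Let $k=1$ and $N=\lceil n^{3/4}\rceil$. Let $f$ be additive, with weight $2$ on $X_1$ and weight $1$ on every other variable. Then $\mathbb E[T]>2en/N$ for all sufficiently large $n$.*

*Proof.* Here $\gamma=1$ and $OPT=2$, so $L_1$ consists of $\{X_1\}$ alone. Until this set is generated, $P$ is either $\{\emptyset\}$ or of the form $\{\emptyset,\{X_i\}\}$ with $i\ne1$. It never returns from the second form to the first.

Let $a=\frac1n(1-\frac1n)^{n-1}$. With parent $\emptyset$, an iteration generates $\{X_1\}$ with probability $u=1-(1-a)^N$. With parent $\{X_i\}$, it does so with probability at most $N/n^2$, since two specified variables must flip.

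The first iteration generates no singleton with probability $(1-na)^N\le(1-1/e)^N$. It therefore leaves $P$ in the second form with probability at least $1-u-(1-1/e)^N$. From then on, each iteration succeeds with probability at most $(u+N/n^2)/2$. Hence
$$\mathbb E[T]\ \ge\ 1+\frac{2\,\big(1-u-(1-1/e)^N\big)}{u+N/n^2}.$$

Put $x=N/(en)=\Theta(n^{-1/4})$. From $a=1/(en)+O(n^{-2})$ we get $u=1-e^{-x}+O(x/n)$. Also $N/n^2=O(x/n)$, and $(1-1/e)^N$ is smaller still. Thus
$$\mathbb E[T]\ \ge\ 1+\frac{2\,(1-O(1/n))}{e^x-1}\ =\ \frac2x+\frac x6-O\Big(x^3+\frac1N\Big).$$
The error term is $O(n^{-3/4})=o(x)$, so $\mathbb E[T]>2/x=2en/N$ for large $n$. □

For $k=1$, Eq. (2) reads $\mathbb E[T]\le2en/N+1$, so on this example it is exact to within one iteration. We do not determine for which larger $k$ the printed inequality holds without a lower-order term.

## 4 Conclusion

For monotone objectives with $f(\emptyset)=0$, the iteration bounds for PPOSS follow from one waiting-time calculation, in which the first iteration is charged at its true cost. The calculation gives a constant expected number of iterations with $\Omega(kn^k)$ processors. For $N=o(n)$ it gives linear speedup with the original leading constant $2e$, together with a lower-order term that cannot be dropped in general.

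## References

[Crawford, 2021] V. G. Crawford. Faster guarantees of evolutionary algorithms for maximization of monotone submodular functions. In *IJCAI'21*, 2021. arXiv:1908.01230.

[Das and Kempe, 2011] A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML'11*, pages 1057–1064, 2011.

[Friedrich and Neumann, 2015] T. Friedrich and F. Neumann. Maximizing submodular functions under matroid constraints by evolutionary algorithms. *Evolutionary Computation*, 23(4):543–558, 2015.

[Lässig and Sudholt, 2014] J. Lässig and D. Sudholt. General upper bounds on the runtime of parallel evolutionary algorithms. *Evolutionary Computation*, 22(3):405–437, 2014. arXiv:1206.3522.

[Nemhauser *et al.*, 1978] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions – I. *Mathematical Programming*, 14(1):265–294, 1978.

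[Qian *et al.*, 2015] C. Qian, Y. Yu, and Z.-H. Zhou. Subset selection by Pareto optimization. In *NIPS'15*, 2015.

[Qian *et al.*, 2016] C. Qian, J.-C. Shi, Y. Yu, K. Tang, and Z.-H. Zhou. Parallel Pareto optimization for subset selection. In *IJCAI'16*, pages 1939–1945, 2016.

[Rowe and Sudholt, 2014] J. E. Rowe and D. Sudholt. The choice of the offspring population size in the $(1,\lambda)$ evolutionary algorithm. *Theoretical Computer Science*, 545:20–38, 2014.

[Wegener, 2002] I. Wegener. Methods for the analysis of evolutionary algorithms on pseudo-Boolean functions. In *Evolutionary Optimization*, pages 349–369. Kluwer, 2002.

[Wigney and Neumann, 2026] L. Wigney and F. Neumann. Analysis of multitasking Pareto optimization for monotone submodular problems. arXiv:2604.15068, 2026.
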